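# Sharp Condition-Number Exponents for Two-Time-Scale Gradient Descent-Ascent with Bounded Predetermined Step Sizes under PŁ Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the choice of step sizes can speed up simultaneous gradient descent-ascent (GDA) on $L$-smooth min-max problems under Polyak–Łojasiewicz (PŁ) conditions. We consider dimension-free guarantees for predetermined step sizes in $[0,1/L]$, with ascent on the fast time scale. Let $\theta=\log 2/\log(1+\sqrt2)=0.786\ldots$

Under the two-sided PŁ condition with condition number $\kappa$, a periodic schedule reaches relative accuracy $\varepsilon$ in $O(\kappa^{2+\theta}\log(2\kappa)\log(1/\varepsilon))$ iterations, improving the known exponent $3$. No schedule in the above class achieves an exponent below $2+\theta$. For nonconvex–PŁ problems and periodic schedules in this class, the optimal exponent of $\kappa$ is $1+\theta$, both for the complexity and for the average ratio of ascent to descent step sizes. The lower bounds allow the two updates to be interleaved and do not assume that the inner problem is ever solved accurately.

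## 1 Introduction

We are interested in the problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y),\tag{1}$$
where $f$ is smooth and satisfies a PŁ condition in $y$, and possibly also in $x$. GDA takes one gradient step in each variable and stores nothing else, so its only design parameters are the step sizes.

Under the two-sided PŁ condition, Yang, Kiyavash and He [2] obtained a complexity of $O(\kappa^3\log(1/\varepsilon))$ for alternating GDA. Doan [1] proved the rate $e^{-t/(20\kappa^2)}$ for the continuous-time dynamics. He presented it as an answer to the question of whether $\kappa^3$ can be improved, and proposed the discrete-time method as the next problem. However, his ascent step size is of order $1/\mu$, and reducing it to the order $1/L$ needed in discrete time restores $\kappa^3$. Ha [3] recently showed that, on nonconvex–PŁ problems, a fixed ratio between nonincreasing step sizes must be at least of order $\kappa^2$. This leaves open what can be achieved when the ratio varies with time.

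**Main Contributions.** We determine the optimal exponents for *admissible* schedules: predetermined step sizes in $[0,1/L]$ with ascent on the fast time scale (Definition 1). Write $\kappa_x,\kappa_y$ for the two condition numbers, and let $\vartheta<\theta$ be arbitrary.

1. A periodic schedule with average step-size ratio $\tilde O(\kappa_y^{1+\theta})$ finds $\varepsilon$-stationary points of nonconvex–PŁ problems in $\tilde O(\kappa_y^{1+\theta}\varepsilon^{-2})$ iterations. On two-sided PŁ problems it halves the error in $\tilde O(\kappa_x\kappa_y^{1+\theta})$ iterations (Theorem 1).
2. For large $\kappa_x\ge\kappa_y$, every admissible schedule whose ratio over long intervals is at most $c\kappa_y^{1+\vartheta}$ amplifies the error exponentially, up to any given horizon, on some two-sided PŁ function (Theorem 2). The dimension of this function grows with the horizon.
3. Consequently the exponents in item 1 are optimal: among all admissible schedules in the two-sided case with $\kappa_x\ge\kappa_y$, and among periodic admissible schedules in the one-sided case (Theorem 3).

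Thus step sizes alone improve on $\kappa^3$, but admissible step sizes cannot reach $\kappa^2$.

### 1.1 Related Works

**PŁ Settings.** Multi-step GDA was analyzed in [4]. Methods with an auxiliary proximal variable achieve $O(\kappa_y\varepsilon^{-2})$ in the one-sided case [5], which is optimal among deterministic first-order methods [6]. In the two-sided case they achieve $\kappa_x\kappa_y$ up to logarithmic factors [7]. Our lower bounds separate admissible GDA from these methods. Nonconvergence for a fixed ratio is studied in [3, 8, 9].

**Minimization Settings.** The exponent $\theta$ comes from the silver step sizes of Altschuler and Parrilo [10]. Our upper bound adapts their recursive certificate, in the compositional form of [11, 12], to weakly convex functions and inexact gradients. Lower bounds for gradient descent were developed in [13, 14, 15, 16]. We borrow three ideas from that work:

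- selecting long steps as checkpoints, from Ma and Chen [13] and Jung, Cho and Yun [14];
- the chain of coordinates and the submodularity argument, from [14];
- bending the gradient between checkpoints, from Ye and Liu [15].

Those lower bounds do not transfer directly to GDA, because $\nabla_x f$ need not be close to the gradient of the max function. Controlling this lag for every admissible schedule is the main work of this paper.

**Other Settings.** Nonstandard step sizes for convex–concave and biaffine games are studied in [17, 18].

**Notation.** The Euclidean norm is $|\cdot|$, a superscript $+$ denotes the next iterate, and $\tilde O$ hides a factor $\log(2\kappa_y)$. For an interval $I$ of iterations, $\alpha(I)=\sum_{t\in I}\alpha_t$ is its *mass* and $\beta(I)=\sum_{t\in I}\beta_t$ is its *time*. Auxiliary symbols in the upper-bound and lower-bound arguments are independent of each other.

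## 2 Two-Time-Scale Gradient Descent-Ascent

With $z_t=(x_t,y_t)$, the method is
$$x_{t+1}=x_t-\alpha_t\nabla_xf(z_t),\qquad y_{t+1}=y_t+\beta_t\nabla_yf(z_t).\tag{2}$$

**Definition 1.** A predetermined schedule is *admissible* if $0\le\alpha_t,\beta_t\le1/L$ and $\alpha(I)\le\beta(I)+1/L$ for every interval $I$.

This includes every schedule with $\alpha_t\le\beta_t\le 1/L$. Since zero steps are allowed, it also includes the usual alternating and multi-step methods.

**Technical Approach.** The max function has curvature between $-L$ and $O(L\kappa_y)$. The upper bound exploits this asymmetry with occasional long descent steps.

For the lower bound, we group descent steps into *pulses*. A potential barrier holds $y$ nearly fixed during each pulse, so the pulse acts as one long step. An additional slow coordinate of $y$ erodes the barrier. This makes the PŁ inequality hold globally, but the erosion is too slow to affect the pulse.

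**Assumption 1.** The gradient of $f$ is $L$-Lipschitz. The maximum $\Phi(x)=\max_yf(x,y)$ is attained for every $x$, and $\Phi^\star=\inf\Phi>-\infty$.

**Assumption 2 (One-sided PŁ).** For all $(x,y)$, $|\nabla_yf(x,y)|^2\ge2\mu_y(\Phi(x)-f(x,y))$.

**Assumption 3 (Two-sided PŁ).** In addition, $|\nabla_xf(x,y)|^2\ge2\mu_x(f(x,y)-\inf_{x'}f(x',y))$.

We take $0<\mu_x,\mu_y\le L$ and set $\kappa_x=L/\mu_x$ and $\kappa_y=L/\mu_y$. As in [1, 2], the error is measured by a coupled Lyapunov function:
$$V=V_1+V_2,\qquad V_1=\Phi-\Phi^\star,\qquad V_2=\Phi-f.$$

**Table 1.** Results for GDA. Here $\vartheta<\theta$ is arbitrary and $\kappa$ is large. The lower bounds concern admissible schedules, which must be periodic in the last two rows.

| Quantity | Prior works (fixed ratio) | Upper bound | Lower bound |
|---|---|---|---|
| PŁ & PŁ: iterations to halve $V$ | $\tilde O(\kappa^3)$ [2] | $\tilde O(\kappa^{2+\theta})$ | $\Omega(\kappa^{2+\vartheta})$ |
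| Nonconvex & PŁ: coefficient of $LV(z_0)\varepsilon^{-2}$ | $\Theta(\kappa^2)$ [3, 5] | $\tilde O(\kappa^{1+\theta})$ | $\Omega(\kappa^{1+\vartheta})$ |
| Nonconvex & PŁ: ratio $\sum\beta_t/\sum\alpha_t$ | $\Theta(\kappa^2)$ [3] | $\tilde O(\kappa^{1+\theta})$ | $\Omega(\kappa^{1+\vartheta})$ |

## 3 Main Results

We use the following known fact.

**Lemma 1** ([4, Lemma A.5]). Under Assumptions 1–2, $\Phi$ has a $2L\kappa_y$-Lipschitz gradient, and $\nabla\Phi(x)=\nabla_xf(x,y^\star)$ for every maximizer $y^\star$.

Under Assumption 3 this gives $|\nabla\Phi|^2\ge2\mu_xV_1$. Also, $\Phi+\frac L2|\cdot|^2$ is convex, being a maximum of convex functions.

### 3.1 An Accelerated Schedule

Set $K=2^{10}L\kappa_y$ and $\lambda=8L/K$. We define lists $h^{(k)}$ and numbers $A_k$, starting from the empty list and $A_0=1$. Given $A=A_k$, put $p=1+\lambda(A-1)$ and choose $a\in(0,A)$ such that
$$A(1+p\pi)+pa=\frac{\pi A^2}{a},\qquad\text{where }\ \pi=\frac{1+\lambda a}{1-\lambda}.\tag{3}$$
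A solution exists by the intermediate value theorem. Let $A_{k+1}$ be the common value in (3), and let
$$h^{(k+1)}=(h^{(k)},\,1+a,\,h^{(k)}).$$
For $\lambda=0$ this would be the silver schedule.

The ratio $r=A_{k+1}/A_k$ satisfies $r=1+p\pi(1+1/r)$. Hence $r\ge1+\sqrt2$, and $r\le3$ as long as $A_k<8\kappa_y$. Fix the first $k$ with $A_k\ge8\kappa_y$. Then
$$A_k\le24\kappa_y,\qquad \lambda A_k\le\tfrac14,\qquad 2^k\le(24\kappa_y)^\theta.$$
Write $h^{(k)}=(h_0,\dots,h_{n-1})$, where $n=2^k-1$. Its largest entry lies between $A_k/9$ and $A_k$.

**Lemma 2.** Suppose Assumptions 1–2 hold, and let $\Psi=\Phi/K$. Let $x_{i+1}=x_i-h_ig_i$ with $|g_i-\nabla\Psi(x_i)|\le e$ for $0\le i<n$. Then, for an absolute constant $C$,
$$\Psi(x_n)\le\Psi(x_0)-\tfrac14|g_0|^2-\kappa_y|\nabla\Psi(x_n)|^2+C^ke^2,\qquad \max_i|x_i-x_0|\le C^k(|g_0|+e).$$

The proof is in Section 4.1.

Our schedule has $\beta_t=1/L$ throughout. One period consists of blocks $0,\dots,n$, each of $n_0=\lceil C_0\kappa_y\log(2\kappa_y)\rceil$ iterations, where $C_0$ is a large absolute constant. The last iteration of block $i<n$ has $\alpha_t=h_i/K$, and all other $\alpha_t$ vanish. The schedule is admissible. Its period has length $T_0=2^kn_0=\tilde O(\kappa_y^{1+\theta})$ and mass $\Omega(1/L)$.

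**Theorem 1.** Under Assumptions 1–2, GDA with this schedule satisfies, for all $j\ge1$,
$$\min_{1\le l\le j}|\nabla\Phi(x_{lT_0})|^2\le\frac{2^{10}LV(z_0)}{j}.$$
If Assumption 3 also holds, then $V(z_{jT_0})\le(1+2^{-9}/\kappa_x)^{-j}V(z_0)$.

*Proof.* Put $\mathcal E=\sqrt{V_2/K}$. Since $V_2(\cdot,y)$ is nonnegative with a $K$-Lipschitz gradient, $|\nabla_xV_2|^2\le2KV_2$. Therefore $\mathcal E$ is $1$-Lipschitz in $x$, and
$$|\nabla_xf/K-\nabla\Psi|\le2\mathcal E.$$
An ascent step at fixed $x$ multiplies $V_2$ by at most $1-1/\kappa_y$. So the first $n_0-1$ iterations of a block multiply $\mathcal E$ by at most $\xi=(1-1/\kappa_y)^{(n_0-1)/2}$.

Consider one period, starting with $\mathcal E=\mathcal E_0$. Let $e$ be the largest value of $2\mathcal E$ just before the last iteration of a block. The descent steps satisfy the hypothesis of Lemma 2, so
$$e\le2\xi\big(\mathcal E_0+e+2C^k(|g_0|+e)\big).$$
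Because $k=O(\log 2\kappa_y)$, a large $C_0$ gives $(C^k+2)e^2\le\frac14|g_0|^2+\mathcal E_0^2$. The final value of $\mathcal E$ is at most $e$. If the period takes $z$ to $z'=(x',y')$, Lemma 2 now yields
$$V_1(x')+2V_2(z')+\frac{|\nabla\Phi(x')|^2}{2^{10}L}\le V(z).$$
Summing over periods proves the first claim. Substituting $|\nabla\Phi|^2\ge2\mu_xV_1$ proves the second. ∎

### 3.2 Instability below the Critical Time-Scale Separation

Fix $\vartheta\in[\frac12,\theta)$. We choose positive constants in the order
$$\delta\gg\epsilon\gg\omega\gg1/R\gg\eta\gg\rho\gg1/W\gg1/M\gg\nu\gg\sigma\gg1/L_0\gg c_1.\tag{4}$$
Each is sufficiently small in terms of $\vartheta$ and the preceding ones. In the lower-bound proofs, $O(\cdot)$ hides only absolute constants.

By rescaling $f$ and the step sizes, we may assume $L=L_0$. Assume $\kappa_x\ge\kappa_y$, and put
$$\mu=\mu_x,\qquad m=\mu_y/\sigma^2,\qquad \Sigma_0=\sigma/\mu,\qquad\Lambda=(1+4\delta)^2.$$
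Thus $\mu\le\sigma^2m$ and $\Sigma_0\ge1/(\sigma m)$.

The first lemma extracts the pulses $J_i$, each flanked by intervals $I_i^\pm$ of negligible mass.

**Lemma 3.** Suppose $m^\vartheta\le c_1$. Consider an admissible schedule with $\sum\alpha_t=\infty$ that begins with an interval of mass zero and time at least $M/m$. Suppose that
$$\beta(I)\le c_1m^{-1-\vartheta}(\alpha(I)+\Sigma_0)\quad\text{for every interval }I.\tag{5}$$
For every $T$ there are disjoint intervals $I_1^-,J_1,I_1^+,\dots,I_N^-,J_N,I_N^+$, in this order, with $I_i^\pm$ adjacent to $J_i$. Write $t_i$ for the first iteration of $J_i$, and put $b_i=\alpha(J_i)$ and $b_0=0$. Then $t_N\ge T$, and there are numbers $s_i$ with the following properties.

- **(P1)** $m\le b_i\le3M$ and $\epsilon\max(b_{i-1},b_i)\le s_i\le2\Sigma_0$. The mass between $J_{i-1}$ and $J_i$ (before $J_1$ if $i=1$) is at most $s_i$. For $i<N$, $b_i\ge\frac13\min(s_i,s_{i+1})$.
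- **(P2)** $\alpha(I_i^\pm)\le b_i/W$, $\ \beta(I_i^\pm)\ge W\max(1,1/b_i)$, and $\beta(J_i\cup I_i^+)\le3M/m$.
- **(P3)** $\prod_{j\le i}b_j/(\Lambda s_j)\ge c'\exp\big(c_2\,\alpha([0,t_i))\big)$.

Here $c_2>0$ depends only on $\vartheta$, and $c'>0$ depends only on $\vartheta,\kappa_x,\kappa_y$.

Call $i$ *regular* if $i\ge2$ and $s_i\le R\min(b_{i-1},b_i)$. Define
$$D_i=\begin{cases}(1+4\delta)s_i,&i\text{ regular},\\ s_i/\omega^4,&\text{otherwise},\end{cases}\qquad g_1=1,\qquad g_i=\frac{g_{i-1}b_{i-1}}{D_i}.$$
Let $t_i'$ split $I_i^+$ into halves of equal time, up to one iteration, and set $t_0=t_0'=0$.

**Lemma 4.** Given these intervals, there are a function $f$ satisfying Assumptions 1–3, $\mu$-strongly convex in $x$, and an initial point such that $0<V(z_0)\le\mu D_1^2+2D_1$ and
$$V_1(x_t)\ge\tfrac\mu2(\delta g_iD_i)^2\qquad\text{for }t_{i-1}'\le t\le t_i',\quad 1\le i\le N.$$

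Lemmas 3 and 4 are proved in Sections 4.2 and 4.3.

**Theorem 2.** For every $\vartheta\in[\frac12,\theta)$ there is $c>0$ with the following property. Let $\kappa_x\ge\kappa_y\ge1/c$. Suppose an admissible schedule has $\sum\alpha_t=\infty$ and
$$\beta(I)\le c\,\kappa_y^{1+\vartheta}\big(\alpha(I)+1/\mu_x\big)\quad\text{for every interval }I.\tag{6}$$
Then for every $T$ there are a function satisfying Assumptions 1–3, strongly convex in $x$, and a point with $V(z_0)>0$ such that
$$V_1(x_t)\ge c'\exp\Big(cL\sum_{l<t}\alpha_l\Big)V(z_0)\qquad\text{for all }t\le T.$$
The constant $c'>0$ depends only on $\vartheta,\kappa_x,\kappa_y$.

*Proof.* Prepend pure ascent steps of total time between $M/m$ and $M/m+1$. These steps leave $x$ unchanged and do not increase $V$, so we may use their endpoint as the initial point. For small $c$, the padded schedule satisfies the hypotheses of Lemma 3.

Let $C'$ denote constants depending only on $\vartheta,\kappa_x,\kappa_y$. By (P1) and (P3),
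$$\sum_{j\le i}\log\frac{s_j}{b_j}\le C',\qquad\sum_{2\le j\le i}\log\frac{s_j}{b_{j-1}}\le C'.$$
Every summand is at least $\log\epsilon$. Hence at most $2i\log(1/\epsilon)/\log R+C'$ indices $j\le i$ are irregular. By the choice of $R$,
$$\prod_{j\le i}D_j\le C'\prod_{j\le i}\Lambda s_j.$$
Since $g_ib_i=D_1\prod_{j\le i}b_j/D_j$, property (P3) gives
$$g_iD_i\ge\epsilon g_ib_i\ge \exp\big(c_2\,\alpha([0,t_i))\big)/C'.$$
Both $D_1$ and $\alpha([t_i,t_i'))$ are at most $C'$, so Lemma 4 proves the claim. ∎

### 3.3 Optimality of the Exponents

**Theorem 3.** For every $\vartheta\in[\frac12,\theta)$ there is $c>0$ such that the following statements hold when $\kappa_y\ge1/c$. All guarantees refer to every dimension and every initial point.

**(a)** Let $\kappa_x\ge\kappa_y$. If an admissible schedule of length $T$ guarantees $V(z_T)\le\frac12V(z_0)$ under Assumptions 1–3, then $T\ge c\,\kappa_x\kappa_y^{1+\vartheta}$.

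**(b)** Suppose a periodic admissible schedule guarantees
$$\min_{t\le T}|\nabla\Phi(x_t)|^2\le r_TLV(z_0)$$
under Assumptions 1–2, with $r_T\to0$. Then $\sum\beta_t\ge c\,\kappa_y^{1+\vartheta}\sum\alpha_t$ over a period, and $\limsup_T Tr_T\ge c\,\kappa_y^{1+\vartheta}$.

*Proof.* (a) The function $\frac{\mu_x}2x^2-\frac{\mu_y}2y^2$ with $y_0=0$ shows that $\sum_{t<T}\alpha_t\ge1/(4\mu_x)$.

Append one step $(\alpha,\beta)=(0,1/L)$ and repeat periodically. The resulting schedule is admissible, and each period halves $V$. An interval $I$ meets at most $4\mu_x\alpha(I)+2$ periods, so
$$\beta(I)\le\frac{4(T+1)}{\kappa_x}\big(\alpha(I)+1/\mu_x\big).$$
If $T$ were smaller than claimed, (6) would hold. Theorem 2 would then contradict repeated halving.

(b) The mass $\bar\alpha$ of a period must be positive. If the first conclusion fails, then (6) holds with $\mu_x=\min(\mu_y,1/(2\bar\alpha))$. Theorem 2 and $|\nabla\Phi|^2\ge2\mu_xV_1$ then bound $r_T$ away from zero, a contradiction.

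Consequently $\Sigma=\sum_{t<T}\alpha_t\le T/(cL\kappa_y^{1+\vartheta})$ whenever $T$ is a multiple of the period. For large such $T$, take $f=x^2/(4\Sigma)-\mu_yy^2/2$ and $y_0=0$. Then $|x_t|\ge|x_0|/2$ for $t\le T$, which gives $r_T\ge1/(4L\Sigma)$. Decreasing $c$ completes the proof. ∎

## 4 Proofs of Technical Lemmas

### 4.1 Proof of Lemma 2

Set $g_n=\nabla\Psi(x_n)$, $w_i=x_i-g_i$ and $F_i=\Psi(x_i)-\frac12|g_i|^2$. Define
$$Q_{ij}=F_i-F_j-\langle g_j,w_i-w_j\rangle+\tfrac\lambda2|w_i-w_j|^2.$$

Let $\ell=L/K$. The function $\Psi+\frac\ell2|\cdot|^2$ is convex with a $\frac14$-Lipschitz gradient. With $d=x_i-x_j$, the standard inequality for such functions gives
$$\Psi(x_i)-\Psi(x_j)-\langle\nabla\Psi(x_j),d\rangle\ge2|\nabla\Psi(x_i)-\nabla\Psi(x_j)+\ell d|^2-\tfrac\ell2|d|^2.$$
By Young's inequality,
$$\Psi(x_i)-\Psi(x_j)-\langle g_j,d\rangle\ge|g_i-g_j|^2-2\ell|d|^2-e^2/\ell.$$
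Since $|d|^2\le2|w_i-w_j|^2+2|g_i-g_j|^2$ and $\lambda=8\ell$, we obtain $Q_{ij}\ge-e^2/\ell$.

Consider a run of $h^{(l)}$ from $x_s$ to $x_t$. Write $A=A_l$ and $p=1+\lambda(A-1)$. For any index $u$, set
$$G_u=(A-1)(F_u-F_t)+\tfrac p2|x_s-w_u|^2-\tfrac12|x_t-w_u|^2-\tfrac12(A^2/p-1)|g_t|^2.$$
We claim that $G_u$ is a nonnegative combination of the $Q_{ij}$ with total weight at most $C^l$. For $l=0$ it vanishes.

For the induction step, let $G'$ and $G''$ belong to the two halves of a run of $h^{(l+1)}$. Its middle step is $x_{j+1}=w_j-ag_j$. Using $\pi-1=\lambda(\pi+a)$, we get
$$\begin{aligned}p\pi G_u'+p(\pi+a)Q_{uj}+G_u''={}&p(\pi A+a)(F_u-F_j)+(A-1)(F_u-F_t)\\&+\tfrac{p^2\pi}2|x_s-w_u|^2-\tfrac12|x_t-w_u|^2\\&-\tfrac12(\pi A^2-pa^2)|g_j|^2-\tfrac12(A^2/p-1)|g_t|^2.\end{aligned}$$
In the next combination, all terms containing $w_j-w_t$ cancel:
$$G_j''+Q_{jt}+\frac{G_t''}{p\pi}+\frac a\pi Q_{tj}=\Big(A-\frac a\pi\Big)(F_j-F_t)+\frac{a^2(1+p\pi)}{2\pi}|g_j|^2-\frac{A^2(1+p\pi)}{2p^2\pi}|g_t|^2.$$
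Add $\pi A/a=A_{l+1}/A\le3$ times the second identity to the first. By (3), the terms in $F_j$ and $|g_j|^2$ disappear. Moreover,
$$p^2\pi=1+\lambda(A_{l+1}-1),\qquad \frac{A^2}p+\frac{A^3(1+p\pi)}{p^2a}=\frac{A_{l+1}^2}{p^2\pi}.$$
The sum is therefore $G_u$ at level $l+1$, which proves the claim.

Since $1/\ell\le C^k$, every run satisfies $G_u\ge-C^ke^2$, after enlarging $C$. Taking $u=0$ for the full run gives
$$(A-1)\big(\Psi(x_0)-\Psi(x_n)\big)\ge\tfrac12(A-1-p)|g_0|^2+\tfrac12(A^2/p-A)|g_n|^2-C^ke^2.$$
Here $A\ge8\kappa_y$ and $p\le5/4$, so the first assertion follows.

For a run of level $l\ge1$, the function values cancel in $G_0+(A-1)Q_{t0}$. Using $\lambda A\le\frac14$ and $A\ge1+\sqrt2$, we obtain
$$\tfrac14|x_t-w_0|^2+\tfrac14(A^2-1)|g_t|^2\le|x_s-w_0|^2+A|g_0|\big(|x_t-w_0|+|g_t|\big)+C^ke^2.$$
Put $r=A_k|g_0|+C^ke$. Then $|x_t-w_0|+A|g_t|=O(|x_s-w_0|+r)$.

Thus a run followed by a step of size at most $1+A$ multiplies $|x-w_0|+r$ by at most an absolute constant. The same holds at level zero, because $\nabla\Psi$ is $1$-Lipschitz. By the binary expansion of $i$, each $x_i$ is reached in at most $k$ such moves. This proves the second assertion. ∎

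### 4.2 Proof of Lemma 3

Consider a list $w_1,d_1,w_2,\dots,d_n,w_{n+1}$ with $w_j>0$ and $d_j\ge0$. Selecting a set $\mathcal T$ of the $d_j$ divides the remaining entries into *gaps*. Define
$$\operatorname{cost}(\mathcal T)=\Lambda^{|\mathcal T|}\,\frac{\prod_{\text{gaps}}(\text{sum of the gap})}{\prod_{j\in\mathcal T}d_j}.$$
Let $\vartheta_1=(\vartheta+\theta)/2$. The proof of the next lemma follows the argument of [14, Lemma 3.2].

**Lemma 5.** If $\delta$ is sufficiently small in terms of $\vartheta$, the minimum cost is at most $\big(\sum_jw_j^{\vartheta_1}\big)^{1/\vartheta_1}$.

*Proof.* We first show that
$$a,a'>0,\quad1-a-a'=\Lambda aa'\quad\Longrightarrow\quad a^{\vartheta_1}+a'^{\vartheta_1}\ge1.\tag{7}$$
By symmetry assume $a\le a'$. For $\Lambda=1$, the function $a^\theta+(\frac{1-a}{1+a})^\theta$ equals $1$ at both ends of $[0,\sqrt2-1]$. Its derivative has the sign of
$$h(a)=(1-\theta)\log\frac{1-a}{a(1+a)}+\log\frac{(1+a)^2}2.$$
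The sign of $h'$ is that of the concave quadratic $(1+\theta)a(1-a)-(1-\theta)(1+a)$. On this interval it changes once, from negative to positive. Since $h(0+)=\infty$ and $h(\sqrt2-1)=0$, the function first increases and then decreases. It is therefore at least $1$.

With the smaller exponent $\vartheta_1$ the inequality is strict, so it persists for $\Lambda$ near $1$ when $a$ is bounded away from zero. For small $a$, use $a'\ge1-3a$. This proves (7).

We now use induction on $n$; the case $n=0$ is trivial. The minimum cost is continuous in $d$. It tends to zero as $|d|\to\infty$, as one sees by selecting the divergent coordinates along a subsequence. We may thus assume that $d$ maximizes it.

Selecting $d_j$ inside a gap, with sums $S$ and $S'$ on its two sides, multiplies the cost by
$$\frac{\Lambda SS'}{d_j(S+d_j+S')}.\tag{8}$$
This factor is strictly increasing in $S$ and $S'$. Hence the logarithm of the cost is submodular, strictly so on disjoint nonempty sets. Optimal selections are therefore closed under intersection, and any two nonempty ones meet.

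If an index belonged to all optimal selections, decreasing its $d_j$ would raise the minimum cost. If it belonged to none, increasing $d_j$ would do so. Thus the empty selection is optimal, and there is a nonempty optimal selection contained in all other nonempty ones.

That selection is a singleton. Otherwise we could perturb two of its entries so that their sum increases and their product decreases, which would raise every optimal cost.

Let the singleton be $\{j\}$, with gap sums $S,S'$. Its optimality implies that $S,S'$ are the minimum costs of the two sublists. Also $S+d_j+S'=\Lambda SS'/d_j$. By (7),
$$(S+d_j+S')^{\vartheta_1}\le S^{\vartheta_1}+S'^{\vartheta_1},$$
and the induction hypothesis finishes the proof. ∎

**Windows.** Divide the schedule into consecutive windows, ending a window as soon as its mass reaches $M$ or its time reaches $M/m$. By admissibility, its mass $a_j$ and time $\tau_j$ satisfy
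$$a_j\le M+1,\qquad M-1\le\tau_j\le M/m+1,\qquad\tau_j(a_j+m)\ge M.$$
Split each window into $k=\lceil\sqrt M\rceil$ intervals of time at least $\tau_j/(2k)$. Call one of least mass its *rest*.

Let $d_j\le3M$ be the mass between rests $j$ and $j+1$. Set $d_j=0$ for $j\le0$, recalling that the first window has mass zero. Then $a_j\le2(d_{j-1}+d_j)$. Put
$$w_j=\epsilon(d_{j-2}+d_{j-1}+d_j+d_{j+1})+3m.$$
This exceeds the mass of rest $j$.

Consider $n$ consecutive entries $d_j$ with sum $\Sigma$. The $n-1$ windows interior to this range have total mass at most $4\Sigma$, and each satisfies $a_j+m\tau_j\ge1$. By (5),
$$n\le10c_1m^{-\vartheta}\max(\Sigma,\Sigma_0).\tag{9}$$
If $\Sigma<\Sigma_0$, the sum of this sublist, including its $w_j$, is therefore at most $2\Sigma_0$.

**Long sublists have small cost.** Write $C_\vartheta$ for constants depending only on $\vartheta$ and fixed before $\epsilon$. We claim that
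$$\Sigma\ge\Sigma_0\quad\Longrightarrow\quad\min\operatorname{cost}\le\exp\big(-\Sigma/(C_\vartheta M)\big).\tag{10}$$
First set the $d_j$ outside the sublist to zero. This changes at most four of its $w_j$, and changes every cost by a factor of at most $(M/m)^4$.

Arrange the numbers $\max(d_j,m/\epsilon)$ in decreasing order as $v_1,\dots,v_n$. Choose $r$ maximizing $Q=rv_r^\vartheta$, and put $H=v_r$. Then
$$v_l\le H(r/l)^{1/\vartheta},\qquad\Sigma\le\int_0^{3M}Qv^{-\vartheta}\,dv\le C_\vartheta M^{1-\vartheta}Q.$$
Hence $r\ge\Sigma/(C_\vartheta M)$. By (9), $Q>n(m/\epsilon)^\vartheta$, so $H>m/\epsilon$. The $r$ largest entries $d_j$ are thus at least $H$.

Select these entries, and let $Z_0,\dots,Z_r$ be the sums of $w_j^{\vartheta_1}$ in the resulting gaps. Apply subadditivity to the contributions of $v_1,\dots,v_r$, and Cauchy–Schwarz to the others. Since $\vartheta<\vartheta_1<2\vartheta$,
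$$\sum_{l=0}^r\sqrt{Z_l}\le C_\vartheta\epsilon^{\vartheta_1/2}\Big[\sum_{l\le r}v_l^{\vartheta_1/2}+\Big(r\sum_{l>r}v_l^{\vartheta_1}\Big)^{1/2}\Big]\le C_\vartheta r(\epsilon H)^{\vartheta_1/2}.$$
Now apply Lemma 5 within each gap. By the arithmetic–geometric mean inequality, the resulting cost is at most
$$(\Lambda/H)^r(C_\vartheta\epsilon H)^{r+1}\le3M\exp(-r).$$
Since $\Sigma\ge1/(\sigma m)$, the factors $3M$ and $(M/m)^4$ can be absorbed. This proves (10).

**The pulses.** Take an optimal selection from a sufficiently long initial list. Let $J_i$ be the selected intervals and $s_i$ the gap sums.

By (10) and optimality, every gap has $\Sigma<\Sigma_0$, so $s_i\le2\Sigma_0$. This also applies to the final gap, which ensures $t_N\ge T$. By (8), optimality gives $b_i\ge\frac13\min(s_i,s_{i+1})$. The rest of (P1) follows from the definition of $w_j$.

If $b_i=d_j$, the same inequality gives $b_i\ge\frac\epsilon3(d_{j-1}+d_j+d_{j+1})+m$. Thus both $a_j+m$ and $a_{j+1}+m$ are at most $6b_i/\epsilon$. Let $I_i^-$ be the second half of rest $j$ and $I_i^+$ the first half of rest $j+1$, measured by time. The window bounds and the choice of $M$ give (P2).

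Finally, the selection preceding $J_i$ is optimal for its own sublist. Its cost is bounded by (10), or by $2\Sigma_0$ if the sublist is short. The mass before $t_i$ is at most $2\Sigma+3M$, where $\Sigma$ refers to that sublist. Together with $b_i\ge m$, this proves (P3). ∎

### 4.3 Proof of Lemma 4

By (P1), $g_i/g_{i-1}\le1/\epsilon$ always, and $g_i/g_{i-1}\le\omega^3$ for irregular $i\ge2$. For regular $i$, the numbers $b_{i-1},s_i,b_i$ are within a factor $R/\epsilon$ of one another.

**The objective.** Superscripts $\mathrm h,\mathrm v$ denote the two coordinates of a planar vector. Put
$$\lambda=1-\delta,\quad\Delta=\operatorname{diag}(1,\lambda^2),\quad e=(\omega,\sqrt{1-\omega^2}),\quad\gamma=\langle\Delta e,e\rangle,\quad\Theta=\gamma-\omega^2.$$
Let $\mathcal C_i$ be the cone generated by $(1,0)$ and $e$ if $i$ is regular, and the ray generated by $e$ otherwise. Let $\mathcal K_i$ be its intersection with the unit disc. Define
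$$F_i(u,q)=\max_{p\in\mathcal K_i}\Big\{\langle u,p\rangle-\frac{|p-q|^2}{2\nu}\Big\}-\frac{\rho b_i}2|q|^2.$$
This function is convex in $u$ and $\rho b_i$-strongly concave in $q$. Its maximizer $p$ is the projection of $q+\nu u$ onto $\mathcal K_i$, and
$$\nabla_uF_i=p,\qquad\nabla_qF_i=(p-q)/\nu-\rho b_iq.$$

Choose a smooth $B\ge0$, supported in $[\rho,1-\rho]$, such that:

- $0\le BB'\le O(\rho)$ on $[0,1-2\rho]$, and $BB'>0$ on $[2\rho,3\rho]$;
- $-\Theta\le BB'\le0$ on $[1-2\rho,1-\rho]$, with $BB'=-\Theta$ on the middle third.

The barrier $B^2/2$ is thus easy to cross outward and hard to cross inward.

Choose $E$ with $E^2BB'\ge1/\rho$ on $[2\rho,3\rho]$. Put $E_i=E$ for regular $i$ and $E_i=0$ otherwise. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\infty)$. Set
$$B_i=\big(1+E_i\chi(|q_{i-1}|)\big)B(|q_i|).$$
Let $\psi$ be smooth and compactly supported, equal to $1$ on $[-1,1]$, with $|\psi'|(1+E)\sup B\le\frac12$. These functions are fixed before $W$ in (4).

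The variables are
$$x=(X_1,\dots,X_{N+1}),\qquad y=\Big(g_iq_i,\ g_i\sqrt{b_i/(\sigma m)}\,\zeta_i\Big)_{i\le N}\in\mathbb R^{3N}.$$
For offsets $o_i\in\mathbb R^2$ chosen below, put $u_i=o_i+(X_i,-\lambda X_{i+1})/g_i$ and
$$f(x,y)=\frac\mu2|x|^2+\sum_{i=1}^Ng_i^2\Big[F_i(u_i,q_i)-\frac{b_i}2\big(\zeta_i+\psi(\zeta_i)B_i\big)^2\Big].$$
The initial point has $X_1=D_1$ and all other coordinates zero.

**Smoothness and the PŁ conditions.** The function is $\mu$-strongly convex in $x$. Each bracket has a Lipschitz gradient in $(u_i,q_{i-1},q_i,\zeta_i)$, with a constant independent of $L_0$. The scaling preserves this property, because $g_i/g_{i-1}\le1/\epsilon$ and $\sigma m\le b_i$. Each variable occurs in at most two brackets. Hence $\nabla f$ is $L_0$-Lipschitz for large $L_0$.

Introduce
$$(\hat q_i,\hat\zeta_i,\hat v_i)=g_i\sqrt{b_i}\,\big(q_i,\ \zeta_i,\ \zeta_i+\psi(\zeta_i)B_i\big).$$
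The map $(\hat q,\hat\zeta)\mapsto(\hat q,\hat v)$ is a diffeomorphism, since $\partial\hat v_i/\partial\hat\zeta_i\in[\frac12,\frac32]$. The matrix $\partial\hat v/\partial\hat q$ is block bidiagonal with bounded entries, since neighboring indices are coupled only when $i$ is regular. The inverse Jacobian is therefore bounded independently of $\sigma$.

In the variables $(\hat q,\hat v)$, $f$ is $\rho$-strongly concave. Its maximum is thus attained, and it has PŁ constant at least $\sigma$ in $(\hat q,\hat\zeta)$. The map $y\mapsto(\hat q,\hat\zeta)$ is diagonal with entries at least $\sqrt{\sigma m}$. Hence the PŁ constant in $y$ is at least $\sigma^2m=\mu_y$.

**The dynamics.** Let $n_i=q_i/|q_i|$, with $n_i=0$ when $q_i=0$. While all $|\zeta_i|\le\sqrt\sigma$, GDA reads
$$\begin{aligned}X_i^+&=(1-\mu\alpha)X_i+\alpha\big(\lambda g_{i-1}p_{i-1}^{\mathrm v}-g_ip_i^{\mathrm h}\big),\\ q_i^+&=q_i+\beta\big[(p_i-q_i)/\nu+\Gamma_in_i\big],\\ \zeta_i^+&=\zeta_i-\beta\sigma m(\zeta_i+B_i).\end{aligned}\tag{11}$$
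Terms with nonexistent indices are zero. The radial force is
$$\Gamma_i=-b_i\big(1+E_i\chi(|q_{i-1}|)\big)^2BB'(|q_i|)-\Gamma_i'+O(\rho b_i).\tag{12}$$
Here $\Gamma_i'\ge0$ comes from $B_{i+1}$, and vanishes unless $|q_i|\le\frac12$ and $q_{i+1}\ne0$. Outside $\rho<|q_i|<1-\rho$, we have exactly $\Gamma_i=-\rho b_i|q_i|$.

Since $\beta\le1/L_0$, one iteration moves $q_i$ by less than $\rho^2$. Moreover, $q_i^+$ is a nonnegative combination of $q_i$ and $p_i$, and remains in $\mathcal K_i$. We call an increment divided by $\beta$ a *speed*. We call $\sum\alpha|p_i|$ the *impulse* of component $i$.

We first analyze an auxiliary version of (11), with two modifications:

- $p_i$ is set to zero outside $[t_{i-1},t_i')$;
- the $\zeta_i$ appearing in the radial forces are clipped to $[-\sqrt\sigma,\sqrt\sigma]$.

Step 5 shows that these modifications change nothing.

In the auxiliary system, $o_i$ does not affect the state up to time $t_{i-1}$. Also, $u_i(t_i)-o_i$ is a bounded continuous function of $o_i$. Brouwer's theorem lets us choose the offsets successively so that
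$$u_i(t_i)=\eta b_ie.\tag{13}$$

The total impulse of component $i$ is at most $4s_i/\epsilon$. Thus $|X_i|\le4(g_{i-1}s_{i-1}+g_is_i)/\epsilon$, with an additional $D_1$ when $i=1$. By (P1), $\mu s_{i-1}s_i/b_{i-1}\le6\sigma$. Consequently, at all times,
$$\mu\big(|X_i|+|X_{i+1}|\big)/g_i\le\sqrt\sigma.\tag{14}$$
This bounds the *drift* of $u_i$ caused by $\frac\mu2|x|^2$, per unit mass. Note also that $X_{i+1}\ge0$ up to time $t_i$.

Steps 1–4 prove the following statement by induction on $i$.

> **(A$_i$)** On $J_i\cup I_i^+$, every nonzero $p_i$ is within angle $\rho$ of $e$, and the impulse of component $i$ is at least $(1-2\omega^2)b_i$. If $i+1$ is regular, its impulse on this interval is at most $4\omega^2b_i$. From $t_i'$ onward, $|q_i|\le\nu\eta b_i$.

Assume (A$_{i-1}$) if $i>1$. We drop the subscript $i$ where possible, and write $U=\langle u,e\rangle$.

**Step 1: the preceding pulse displaces $X_i$.** Let $\bar X=X_i(t_{i-1})\ge0$ for $i>1$, and $\bar X=0$ for $i=1$.

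By (A$_{i-1}$), the preceding component adds at least $\lambda(1-\omega)D$ to $X_i/g$ during $[t_{i-1},t_{i-1}')$. For $i=1$, the initial condition provides this displacement.

The impulse of component $i$ before $t_i$ is at most $s+4\omega^2b_{i-1}\le(1+\omega)s$ in the regular case. Otherwise it is at most $2s/\epsilon\le\omega D$. Including the drift, and then using (13), we obtain
$$X_i\ge\bar X+2\delta gD\quad\text{on }[t_{i-1}',t_i],\qquad o^{\mathrm h}+\bar X/g\le\eta b-2\delta D.\tag{15}$$

**Step 2: $q$ crosses the barrier and turns toward $e$.** On $[t_{i-1}',t_i)$ we have $\Gamma\ge-O(\rho b)$ and
$$u^+=u-\alpha\Delta p+\mu\alpha(-X_i,\lambda X_{i+1})/g.\tag{16}$$

Suppose first that $i$ is irregular. By (15) and $X_{i+1}\le2gs/\epsilon$, the drift of $U$ is nonpositive. Hence $U$ is at least $\eta b$ plus $\gamma$ times the impulse remaining before $t_i$. While $|q|\le1-\rho/2$, the speed of $|q|$ is at least $\frac12\min(U,\rho/(2\nu))$.

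Suppose next that $i$ is regular. Read (16) backward from (13), using $\Delta\mathcal C\subset\mathcal C$, the signs of $X_i,X_{i+1}$, and (14). This gives
$$u\in\mathcal C,\qquad \eta b/2\le u^{\mathrm v}\le|u|\le2s.$$
While $|q|\le1-\rho/2$ we have $p=q+\nu u$. Unit vectors in $\mathcal C$ have inner product at least $\omega$, so the speed of $|q|$ is at least $\omega\eta b/4$.

In both cases, $|q|$ exceeds $1-\rho$ within time $5/(\omega\eta b)$ after $t_{i-1}'$, and stays above that level until $t_i$. Property (P2) provides enough time.

For regular $i$ we also need the direction of $q$. Each iteration turns $q$ toward $u$, without passing it, by an angle of at least $\frac12\beta|u|\sin\angle(q,u)$. Both the second half of $I_{i-1}^+$ and the interval $I_i^-$ have mass at most $Rb/(\epsilon W)$ and time at least $\epsilon W/(3Rb)$. On either interval the direction of $u$ varies by at most $\rho/2$ in total. Therefore $\angle(q,u)\le\rho$ at the end of each. In particular, $\angle(q,e)\le\rho$ at $t_i$.

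We claim that $u^{\mathrm v}\le\omega^2s$ at the end of $I_{i-1}^+$. Otherwise the slope $u^{\mathrm v}/u^{\mathrm h}$ then lies in $[\omega^2/2,1/\omega]$, and the alignment gives
$$\operatorname{slope}(q)\le(1+\delta)\operatorname{slope}(u).\tag{17}$$
Whenever (17) holds, the same bound holds for $p$ and $q^+$. Write $(u^{\mathrm h})^+=(1-a)u^{\mathrm h}$, where $0\le a<1$. Since $\lambda^2(1+\delta)\le\lambda$, equation (16) gives
$$(u^{\mathrm v})^+\ge(1-\lambda a)u^{\mathrm v}\ge(1-a)^\lambda u^{\mathrm v}.$$
So the slope of $u$ does not decrease, (17) persists, and $u^{\mathrm v}/(u^{\mathrm h})^\lambda$ is nondecreasing. Comparing with (13), the value of $u^{\mathrm v}$ at the end of $I_{i-1}^+$ was at most
$$\eta b\Big(\frac{2s}{\omega\eta b}\Big)^\lambda\le\frac2\omega\Big(\frac\eta\epsilon\Big)^\delta s<\omega^2s,$$
a contradiction.

Recall that $o^{\mathrm v}=u^{\mathrm v}(t_{i-1})$. In the regular case, add the impulse bound from (A$_{i-1}$) to the claim. In the irregular case, use $o^{\mathrm v}\le\eta b+2s/\epsilon$. Either way,
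$$0<o^{\mathrm v}\le5\omega^2D/\epsilon,\tag{18}$$
where positivity follows from (13) and $X_{i+1}(t_i)\ge0$.

**Step 3: $X_{i+1}$ is almost increasing before the pulse.** We show that
$$X_{i+1}(t)\le X_{i+1}(t_i)+\omega gb\qquad(t\le t_i).\tag{19}$$
Only the drift can decrease $X_{i+1}$ before $t_i$. If $i$ is regular, the mass of $[t_{i-1},t_i)$ is at most $6RM/\epsilon$. The total decrease is then at most $\mu g(6RM/\epsilon)^2\le\omega gm$.

If $i$ is irregular, the same estimate applies to $[t_{i-1},t_{i-1}')$, whose mass is at most $6M$. We check that $X_{i+1}$ is nondecreasing afterward. Once $|q|\ge\frac12$, the force on it exceeds the drift, by (14).

The impulse between $t_{i-1}'$ and that moment is at most $M$. Otherwise $U\ge M/4$ would hold on an initial interval of mass at least $M/2$. By admissibility this interval has time at least $M/2-1$, which contradicts the speed bound in Step 2.

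Before $|q|$ reaches $\frac12$, we therefore have $X_{i+1}\le7Mg$. The force is at least $g\nu\eta b/2$, which exceeds the drift $7M\mu g$. This proves (19).

**Step 4: the barrier holds $q$ during the pulse.** On $[t_i,t_i')$ we have $|u|\le3b/\epsilon$ and
$$u^+=(1-\mu\alpha)u+\mu\alpha o-\alpha\Delta p+\alpha\big(0,\lambda g_{i+1}p_{i+1}^{\mathrm h}/g\big).\tag{20}$$

For regular $i$, let $\mathcal S$ be the part of $\mathcal C$ within angle $\rho$ of $e$. Consider the convex cone
$$\{v:\det(n,v)\ge0\text{ for every }n\in\mathcal S\}.$$
It contains $e$, $(0,1)$ and $-\Delta\mathcal C$. It also contains $o$, by (15) and (18). By (20), it therefore contains $u$ throughout. Thus, if $q\in\mathcal S$, the projection of $q+\nu u$ onto $\mathcal C$ lies in $\mathcal S$. Hence $p$ and $q$ stay in $\mathcal S$. For irregular $i$, they lie on the ray of $e$.

Put $\xi=\langle q,e\rangle$, so that $\xi\le|q|\le\xi+\rho^2$. The speed of $\xi$ is at most
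$$\max(U,-\xi/\nu)+\Gamma\langle n,e\rangle,\tag{21}$$
with equality when $|q|\le1-\rho/2$. Let $\tau$ be the first iteration after $t_i$ with $\xi<1-3\rho$, or $t_i'$ if there is none earlier.

Before $\tau$, component $i+1$ exerts little force:

- If $i+1$ is irregular, then $g_{i+1}/g\le\omega^3$.
- If $i+1$ is regular, (13) and (14) give $|u_{i+1}|=O(Rb_{i+1}/\epsilon)$ on $[t_i,t_{i+1}]$. Since $\chi(|q|)=1$, the inward force on $q_{i+1}$ at radii in $[2\rho,3\rho]$ is at least $b_{i+1}/(2\rho)$. This exceeds $|u_{i+1}|\ge|p_{i+1}-q_{i+1}|/\nu$. Hence $|q_{i+1}|\le3\rho$ and $|p_{i+1}|\le4\rho$.

In either case the last term of (20) has norm at most $\alpha\omega^3$. Also $p=e+O(\rho)$ before $\tau$. Therefore
$$U(t)=-\gamma\,\alpha([t_i,t))+O(\omega^3b)\qquad(t_i\le t\le\tau).\tag{22}$$

After the end of $J_i$ and before $\tau$, equations (12), (21) and (22) bound the speed of $\xi$ above by $-\omega^2b/2$. Thus $\xi$ falls below $1-3\rho$ no later than time $3/(\omega^2b)$ after $J_i$ ends.

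To do so, $\xi$ must decrease at an iteration where $BB'(|q|)=-\Theta$. This requires $U\le-\Theta b+O(\rho b)$. By (22),
$$\alpha([t_i,\tau))\ge(1-\tfrac32\omega^2)b.$$
At most $2\omega^2b$ of the mass of $J_i\cup I_i^+$ remains after $\tau$. This gives both impulse bounds in (A$_i$), and also $U\le-b/2$ on $[\tau,t_i')$.

After $\tau$, the speed of $\xi$ is at most $-\frac12\min(b/2,\xi/\nu)$. Within a further time $4/b+1$, we get $|q|\le\nu\eta b$. By (P2) this happens before $t_i'$. From then on $|q|$ stays below this bound. This proves (A$_i$).

**Step 5: the auxiliary trajectory is the GDA trajectory.** A vector with nonpositive inner products with $(1,0)$ and $e$ projects to zero on $\mathcal K_i$.

Before $t_{i-1}$ we have $q=0$ and $u^{\mathrm v}=o^{\mathrm v}$. Equations (15) and (18), together with (19) for $i-1$, give
$$u^{\mathrm h}\le-\delta D,\qquad U\le-\omega\delta D/2.\tag{23}$$
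The true $p_i$ is therefore zero there. The bounds (23) also hold for $o$, including when $i=1$.

After $t_i'$ it suffices to show $u^{\mathrm h},U\le-\eta b$, because $|q|\le\nu\eta b$. Equation (20) remains valid for all $t\ge t_i$. By (A$_i$), $u^{\mathrm h}(t_i')\le-\omega b/2$. Later values are convex combinations of this value and $o^{\mathrm h}$.

To bound $U$, note that (A$_i$) and (A$_{i+1}$) give
$$\sum_t\alpha_tp_{i+1}^{\mathrm h}\le(1-3\delta)D_{i+1}.$$
Indeed, this sum is at most $4\omega^2b+s_{i+1}+4\omega b_{i+1}$ when $i+1$ is regular, and at most $4s_{i+1}/\epsilon$ otherwise. Over $[t_i,t_{i+1}')$, the product of the factors $1-\mu\alpha$ is at least $1-8\sigma/\epsilon$. Thus (20) yields
$$U\le\eta b-(1-\omega)\lambda^2b+\lambda(1-3\delta)b\le-\delta b\quad\text{on }[t_i',t_{i+1}'].$$
Later values are convex combinations with $\langle o,e\rangle\le-\eta b$. For $i=N$, the next component is absent and the same argument applies from $t_N'$. The true $p_i$ is therefore zero after $t_i'$.

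Finally, $B_i$ can be nonzero only on $J_{i-1}\cup I_{i-1}^+$, on $J_i\cup I_i^+$, and during the crossing in Step 2. Their total time is at most $7M/m$. By (11),
$$|\zeta_i|\le7\sigma M(1+E)\sup B\le\sqrt\sigma.$$
So the clipping never acts.

**Conclusion.** Maximizing first over $\zeta$ gives
$$\Phi(x)=\frac\mu2|x|^2+\sum_ig_i^2\max_qF_i(u_i,q).$$
Each summand is nonnegative, and by (23) it vanishes at $u_i=o_i$. Hence $\Phi^\star=\Phi(0)=0$ and $V_1(x)\ge\frac\mu2|x|^2$.

At the initial point, $f\ge0$ and only the first summand of $\Phi$ can be nonzero. That summand is at most $|u_1-o_1|=D_1$. Thus $0<V(z_0)\le\mu D_1^2+2D_1$.

During $[t_i,t_i']$, the coordinate $X_i$ decreases by at most $5\omega g_ib_i\le\delta g_iD_i$. With (15), this gives $X_i\ge\delta g_iD_i$ on all of $[t_{i-1}',t_i']$, as required. ∎

## 5 Concluding Remarks

For admissible schedules, the optimal dimension-free exponent of GDA under the two-sided PŁ condition with $\kappa_x=\kappa_y$ is $2+\theta=2.786\ldots$ For periodic admissible schedules under the one-sided condition, the critical average time-scale separation has exponent $1+\theta$. The lower bounds remain valid if $1/L$ in Definition 1 is replaced by any fixed multiple of it, as one sees by applying them to a smoother subclass.

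Our bounds determine these exponents but leave a subpolynomial gap. They do not cover adaptive, random, negative or unbounded step sizes, schedules that exchange the fast and slow players, or problems of fixed dimension. Whether any of these permits a smaller exponent is left open.

## References

1. T. T. Doan. Convergence rates of two-time-scale gradient descent-ascent dynamics for solving nonconvex min-max problems. arXiv:2112.09579.
2. J. Yang, N. Kiyavash, N. He. Global convergence and variance-reduced optimization for a class of nonconvex-nonconcave minimax problems. arXiv:2002.09621.
3. J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814.
4. M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee, M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. NeurIPS, 2019.
5. J. Yang, A. Orvieto, A. Lucchi, N. He. Faster single-loop algorithms for minimax optimization without strong concavity. arXiv:2112.05604.
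6. S. Pan, J. Li. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799.
7. L. Chen, B. Yao, L. Luo. Faster stochastic algorithms for minimax optimization under Polyak–Łojasiewicz conditions. arXiv:2307.15868.
8. H. Li, F. Farnia, S. Das, A. Jadbabaie. On convergence of gradient descent ascent: a tight local analysis. arXiv:2207.00957.
9. J.-C. Mourrat. PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517.
10. J. M. Altschuler, P. A. Parrilo. Acceleration by stepsize hedging I and II. arXiv:2309.07879 and arXiv:2309.16530.
11. B. Grimmer, K. Shu, A. L. Wang. Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249.
12. Z. Zhang, R. Jiang. Accelerated gradient descent by concatenation of stepsize schedules. Preprint, 2024.
13. J. Ma, Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. Preprint, 2026.
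14. M. Jung, H. Cho, C. Yun. Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032.
15. Y. Ye, K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.
16. Y. Jeong, Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100.
17. H. Shugart, J. M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423.
18. Y. Wu, W. Zheng, Y. Cai, H. Luo. Accelerating min-max optimization via power-law stepsizes. arXiv:2606.01764.
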